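# Optimal Stochastic Multi-level Compositional Optimization in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a composition of $T$ smooth non-convex maps, each observed through noisy values and Jacobians. Existing analyses estimate the intermediate values in the Euclidean norm. In norms such as $\ell_1$ and $\ell_\infty$, this cannot be done with a number of samples independent of the layer width. We show that it is also unnecessary. For non-expansive layers in arbitrary norms, $\mathcal O(T^5\epsilon^{-4})$ samples suffice to find an $\epsilon$-stationary point, with no dependence on the width or on the norms. At fixed depth, normalized momentum with batch size one has the same rate up to logarithmic factors and needs no tuning. We then prove a lower bound that matches the first result up to logarithmic factors. It holds even when every stochastic layer is smooth, all Jacobians are exact, and samples may be reused without limit. Hence the $\mathcal O(\epsilon^{-3})$ rate of variance reduction does not extend to general norms, where two levels are strictly harder than one.

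## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f_T\circ\cdots\circ f_1(x),\tag{1}$$
where each layer $f_i:X_{i-1}\to X_i$ is smooth and is accessed through unbiased estimates of its value and Jacobian. The goal is an $\epsilon$-stationary point, meaning $\|\nabla F(x)\|\le\epsilon$.

Two rates are known. Under *average smoothness*, which requires the stochastic layers themselves to be smooth in mean square, variance reduction uses $\mathcal O(\epsilon^{-3})$ samples (Zhang & Xiao, 2021; Jiang et al., 2022). Without it, momentum uses $\mathcal O(\epsilon^{-4})$ samples (Jiang et al., 2026). Both equal the optimal single-level rates, which suggests that composition costs nothing in the exponent.

These results give every $X_i$ the Euclidean norm. Many layers are well behaved only in another norm. Neighborhood averaging, Bellman operators and log-sum-exp are non-expansive in $\ell_\infty$, and Markov transitions are non-expansive in $\ell_1$. At width $D$ their Euclidean Lipschitz constants can be of order $\sqrt D$, which puts a factor $D^{\Omega(T)}$ into the Euclidean bounds.

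One cannot simply change the norm in the existing proofs, because they need accurate estimates of the intermediate values. Suppose a layer outputs the uniform distribution on $D$ points and each sample is one point. Then an average of $B$ samples has $\ell_1$ error at least $2(1-B/D)$. We therefore ask: *What is the sample complexity of (1) in arbitrary norms, and does average smoothness still reduce it?*

We determine the exponent and show that average smoothness does not change it.

| Width-independent complexity, fixed depth | Bounded variance | Also average smooth |
|---|---|---|
| One level, or Euclidean layers (known) | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| $T\ge2$, arbitrary norms (this paper) | $\mathcal O(\epsilon^{-4})$, $\widetilde\Omega(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$, $\widetilde\Omega(\epsilon^{-4})$ |

The paper makes three contributions.

- **An upper bound in every norm.** A mini-batch method uses $\mathcal O\big(T^3L\Delta(\sigma_J^2+T^2L^2\sigma_f^2)\epsilon^{-4}\big)$ samples, with an absolute constant. The proof rests on a martingale inequality for gradients that holds in every normed space.
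- **A batch-free, parameter-free guarantee.** Normalized momentum attains $\widetilde{\mathcal O}(\epsilon^{-4})$ at fixed depth. It uses no clipping, no Taylor correction and no knowledge of the norms.
- **A lower bound under average smoothness.** Any algorithm needs $\widetilde\Omega(T^5L^3\Delta\sigma_f^2\epsilon^{-4})$ samples, for $\Delta$ in the range given in Theorem 5.4. The bound allows unlimited computation and full knowledge of the outer layers.

## 2 Related Work

We first discuss multi-level methods and then the sources of our techniques.

### 2.1 Multi-level Optimization

Yang et al. (2019) obtained rates whose exponent grows with $T$. Chen et al. (2021) reached $\mathcal O(\epsilon^{-4})$ under average smoothness. Balasubramanian et al. (2022) stated this rate for linearized estimators, although Jiang et al. (2026) dispute a step of their proof. Shen & Chen (2022) obtained it for single-timescale moving averages. Zhang & Xiao (2021) and Jiang et al. (2022) reached $\mathcal O(\epsilon^{-3})$ by variance reduction.

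Our starting point is Jiang et al. (2026). They prove $\mathcal O(\epsilon^{-4})$ without average smoothness, using either large batches or a clipped Taylor correction with bounded function values. Their constants are exponential in $T$ even for non-expansive layers. Liu & Tajbakhsh (2022) allow Bregman geometry, and Chayti & Fakhouri (2026) allow non-smooth outer functions such as maxima. Both still measure the inner noise in the Euclidean norm.

### 2.2 Estimation in Normed Spaces and Lower Bounds

The concentration of vector-valued martingales is governed by the geometry of the norm (Pisier, 1975). For independent sums, the variance bound loses a factor of order $\log D$ in $\ell_\infty^D$ and $D$ in $\ell_1^D$; see Dümbgen et al. (2010). Smooth functionals behave better. This is the principle behind Lindeberg's method and weak propagation of chaos (Chassagneux et al., 2022). The gradient in our problem is only Lipschitz, so we apply that principle to a Moreau envelope, a standard measure of stationarity (Davis & Drusvyatskiy, 2019). Our last step for normalized momentum follows Cutkosky & Mehta (2020).

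Arjevani et al. (2023), building on the chains of Carmon et al. (2020), prove single-level lower bounds of $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under average smoothness. The latter is attained (Fang et al., 2018), so our lower bound must use composition. We borrow their device of making informative samples rare. Samples that reveal a random half of a large set go back to Shalev-Shwartz et al. (2009) and Feldman (2016). To our knowledge, the tensor-squaring construction of Section 5 is new.

## 3 Multi-level Optimization in Arbitrary Norms

This section states the assumptions, the main inequality and the resulting upper bound.

### 3.1 Assumptions

The space $X_0=\mathbb R^d$ is Euclidean and $X_T=\mathbb R$. The spaces $X_1,\dots,X_{T-1}$ have arbitrary finite dimensions and **arbitrary norms**. Derivatives are measured in the induced operator norms, and linear functionals on $X_0$ are identified with vectors. A map is $L$-smooth if its derivative is $L$-Lipschitz.

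**Assumption 3.1.** The initial point satisfies $F(x^1)-\inf F\le\Delta$.

**Assumption 3.2.** Each $f_i$ is $1$-Lipschitz and $L$-smooth. We write $J_i$ for its Jacobian.

**Remark:** By the chain rule, $F$ is $TL$-smooth. Layers with Lipschitz constant $L_f$ reduce to this case by multiplying the norm of $X_i$ by $L_f^{-i}$ and the objective by $L_f^{-T}$. This changes the other constants by powers of $L_f$.

**Assumption 3.3.** A call to level $i$ at $u$ draws an independent sample $\xi$ and returns unbiased estimates satisfying
$$\mathbb E\|f_i(u;\xi)-f_i(u)\|^2\le\sigma_f^2,\qquad \mathbb E\|J_i(u;\xi)-J_i(u)\|^2\le\sigma_J^2 .$$

Sample complexity counts calls over all levels.

**Remark:** Consider a graph layer that passes $x$ on and replaces each node value $u_a$ by $\mathbb E_b\tanh\big((u_b+\langle\theta_a,x\rangle)/2\big)$. Here $b$ is a random neighbor of $a$ and $\|\theta_a\|\le1$. In the norm $\max\{\|x\|_2,\|u\|_\infty\}$, sampling one neighbor per node satisfies Assumptions 3.2 and 3.3 with $L=1$ and $\sigma_f=\sigma_J=2$, on every graph. On a star with $D$ leaves, the Euclidean Lipschitz constant is at least $\sqrt D/2$.

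### 3.2 The Proposed Method

A Euclidean analysis uses the squared error as a potential, and it works because the squared norm is smooth. A general norm offers no such potential. We build one from the objective instead.

Call a continuously differentiable function $H(w,\theta)$ *jointly $\ell$-smooth* if each of its two partial derivatives is $\ell$-Lipschitz in each argument. The variable $w$ is always Euclidean, while $\theta$ may lie in any normed space.

**Lemma 3.4.** *Let $H(w,\theta)$ be continuously differentiable and $\lambda$-strongly convex in $w$ on a closed convex set $\mathcal C$. Suppose $\nabla_wH$ is $\ell$-Lipschitz in $\theta$, and $D_\theta H$ is $\ell$-Lipschitz in each argument. Then $\theta\mapsto\min_{w\in\mathcal C}H(w,\theta)$ is $(\ell+\ell^2/\lambda)$-smooth. Its derivative is $D_\theta H$ at the minimizer.*

This standard fact gives the central inequality.

**Lemma 3.5.** *Suppose that, for every $j$ and all values of the other arguments, $H(w;\zeta_1,\dots,\zeta_n)$ is jointly $\ell$-smooth in $(w,\zeta_j)$. If $\zeta_1,\dots,\zeta_n$ are martingale differences, then*
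$$\mathbb E\|\nabla_wH(0;\zeta)-\nabla_wH(0;0)\|^2\le15\,\ell^2\sum_{j=1}^n\mathbb E\|\zeta_j\|^2 .$$

**Remark:** The accumulated noise may have large norm. Lemma 3.5 shows that its effect on the gradient still obeys the Euclidean variance law.

Algorithm 1 makes one averaged forward pass and then draws fresh Jacobians. It averages these within each level before multiplying, which avoids a variance exponential in $T$.

> **Algorithm 1: Level-wise mini-batch method**
>
> For $k=1,\dots,K$:
> 1. Set $u_0=x^k$. For $i=1,\dots,T-1$, let $u_i$ be the average of $B_f$ samples $f_i(u_{i-1};\xi)$.
> 2. For $i=1,\dots,T$, let $\bar J_i$ be the average of $B_J$ fresh samples $J_i(u_{i-1};\xi)$.
> 3. Set $z^k=\bar J_T\cdots\bar J_1$ and $x^{k+1}=x^k-z^k/(TL)$.

**Lemma 3.6.** *Algorithm 1 satisfies*
$$\mathbb E\|z^k-\nabla F(x^k)\|^2\le\frac{15T^3L^2\sigma_f^2}{B_f}+\Big(1+\frac{\sigma_J^2}{B_J}\Big)^T-1 .$$

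**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold and let $\epsilon\le1$. Choose the smallest positive integers with*
$$K\ge\frac{6TL\Delta}{\epsilon^2},\qquad B_f\ge\frac{45T^3L^2\sigma_f^2}{\epsilon^2},\qquad B_J\ge\frac{6T\sigma_J^2}{\epsilon^2}.$$
*Then Algorithm 1 satisfies $\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|^2\le\epsilon^2$.*

**Remark:** A uniformly chosen iterate is $\epsilon$-stationary in expectation. When $\epsilon^2\le\min\{TL\Delta,\ T\sigma_J^2+T^3L^2\sigma_f^2\}$, the number of samples is at most an absolute constant times
$$\frac{T^3L\Delta\,(\sigma_J^2+T^2L^2\sigma_f^2)}{\epsilon^4}.\tag{2}$$

## 4 Batch-free Momentum in Arbitrary Norms

Algorithm 1 uses large batches and the problem constants. Both can be removed. Algorithm 2 is the normalized method MML-v2 of Jiang et al. (2026), run with batch size one and separate samples for the Jacobians. Their analysis takes batches of order $K$.

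> **Algorithm 2: Normalized momentum with batch size one**
>
> Let $\alpha_1=1$ and $\alpha_k=\alpha$ for $k\ge2$. For $k=1,\dots,K$:
> 1. Set $u_0^k=x^k$ and $u_i^k=(1-\alpha_k)u_i^{k-1}+\alpha_kf_i(u_{i-1}^k;\xi_i^k)$ for $i=1,\dots,T-1$.
> 2. With fresh samples, form $\widehat P^k=J_T(u_{T-1}^k;\tilde\xi_T^k)\cdots J_1(u_0^k;\tilde\xi_1^k)$.
> 3. Set $z^k=(1-\alpha_k)z^{k-1}+\alpha_k\widehat P^k$ and $x^{k+1}=x^k-\eta z^k/\|z^k\|$, with $0/0=0$.

The iterate now depends on the noise stored in the estimators. We handle this by freezing the iterate over a window of $m$ steps and applying Lemma 3.5 to the noise in that window. Write $P^k=J_T(u^k_{T-1})\cdots J_1(u^k_0)$.

**Lemma 4.1.** *For $\alpha\in(0,1]$ and integers $k>m\ge1$,*
$$\mathbb E\|P^k-\nabla F(x^k)\|\le16T^{7/2}L\sigma_f\,\alpha\sqrt m+2TLm\eta+2^TT^2L\Big(\sigma_f+\frac\eta\alpha\Big)e^{-\alpha m/2}.$$

**Theorem 4.2.** *Under Assumptions 3.1–3.3, Algorithm 2 with $K\ge2$, $\alpha=K^{-1/2}$ and $\eta=K^{-3/4}$ satisfies*
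$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|\le\frac{C\log K}{K^{1/4}},$$
*where $C$ depends only on $T,L,\Delta,\sigma_f,\sigma_J$.*

**Remark:** Algorithm 2 never evaluates an intermediate norm. The guarantee therefore holds for whichever norms give the best constants.

## 5 A Lower Bound under Average Smoothness

We now show that (2) is nearly optimal even when the stochastic layers are smooth. The core problem is $\min_x\phi(x,\mu)$, where $\phi$ is known and $\mu\in\ell_\infty$ is the mean of the samples.

### 5.1 The Hard Instance

The instance hides a set of *bad* symbols. A stationary point must encode a spread-out distribution over lists of more than $2^N$ symbols, few of which are bad. Halving the fraction of undetected bad symbols takes about $m$ samples, so about $Nm$ samples are needed. Both $N$ and $m$ will be of order $\epsilon^{-2}$, up to logarithms.

The lists grow by tensor squaring, which is a smooth operation. To keep $\phi$ smooth in $\mu$, we use two kinds of variables. *Checkpoints* read a coarse signal that reacts to many bad symbols. *Work blocks* read a fine signal that reacts to a single one, and they share a common budget.

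**Addresses.** Fix integers $h\ge4$, $N\ge1$ and $M$. Put $m=2^{h-2}$ and $p=2/m$. Let $\mathcal A_0=[M]^m$. For each round $j=1,\dots,N$, define
$$\mathcal A_{j,0}=\mathcal A_{j-1},\qquad\mathcal A_{j,s}=\mathcal A_{j,s-1}\times\mathcal A_{j,s-1}\times[m]\quad(1\le s\le h),\qquad\mathcal A_j=\mathcal A_{j,h}.$$
Every address has a *list* of symbols from $[M]$:

- The list of $a\in\mathcal A_0$ is $a$ itself.
- The list of $(a,a',i)\in\mathcal A_{j,1}$ is the $i$-th of $m$ equal segments of the list of $a$.
- For $s\ge2$, the list of $(a,a',i)\in\mathcal A_{j,s}$ concatenates the lists of $a$ and $a'$.

Lists in $\mathcal A_j$ thus have length $m2^j$. An address is *degenerate* if some symbol of $[M]$ occurs twice anywhere in it, ignoring the indices from $[m]$. Let $\Lambda(a)$ be empty if $a$ is degenerate, and the set of symbols in its list otherwise.

For the hidden set $\mathcal B\subseteq[M]$, put $b(a)=|\Lambda(a)\cap\mathcal B|$. A non-degenerate address has non-degenerate parts, which gives two properties:

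- **(P1)** For $s=1$: if $b(a)<m/2$, then $b(a,a',i)=0$ for at least half of the $i\in[m]$.
- **(P2)** For $s\ge2$: if $b(a)=b(a')=0$, then $b(a,a',i)=0$ for all $i$.

**Samples.** Let $S$ and $S'$ contain each element of $\mathcal B$ with probabilities $p$ and $1/2$, respectively, and let $\nu\sim\mathrm{Bernoulli}(p)$. All choices are independent. A sample is the vector $U\in\ell_\infty$ with coarse and fine coordinates
$$U_j(a)=\sqrt N\,\mathbf 1\{\Lambda(a)\cap S\ne\emptyset\},\qquad U_{j,s}(a)=\frac\nu p\,\mathbf 1\{\Lambda(a)\cap S'\ne\emptyset\}.$$
The coarse coordinates range over $a\in\mathcal A_j$ for $0\le j\le N$, and the fine ones over $a\in\mathcal A_{j,s}$ for $j,s\ge1$. With $\mu=\mathbb EU$,
$$\mathbb E\|U-\mu\|_\infty^2\le4(N+1/p).\tag{3}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. For $u\in\ell_\infty$, define the filters $\omega_j=\psi(u_j/\sqrt N)$ and $\chi_{j,s}=\psi(u_{j,s})$ pointwise. Since $\mu_j=\sqrt N(1-(1-p)^b)$ and $\mu_{j,s}=1-2^{-b}$, at $u=\mu$ we have
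$$\chi_{j,s}=\mathbf 1\{b=0\},\qquad\mathbf 1\{b=0\}\le\omega_j\le\mathbf 1\{b<m/2\}.\tag{4}$$

**Variables.** Give each address set its uniform probability measure. The decision space consists of triples $q=(g,w,y)$, with budgets $g\in\mathbb R^N$, work blocks $w_{j,s}\in L^2(\mathcal A_{j,s})$ and checkpoints $y_j\in L^2(\mathcal A_j)$, for $j,s\ge1$. It carries the Euclidean direct-sum norm. Set $y_0\equiv1$.

Order the blocks as $y_0,w_{1,1},\dots,w_{1,h},y_1,w_{2,1},\dots$. Give $y_0$ the cap $1$, and give each later block a cap equal to $100$ times the square of the preceding cap. Write $\kappa_{j,s}$ and $\kappa_j$ for the caps of $w_{j,s}$ and $y_j$, and put $\kappa_{j,0}=\kappa_{j-1}$. Let $\mathcal C$ be the compact convex set defined by
$$\begin{gathered}g_j\ge\frac1{2\sqrt N},\qquad\|g\|\le1,\\ 0\le w_{j,s}\le\kappa_{j,s}\,g_j,\qquad\|w_{j,s}\|\le g_j,\\ w_{j,h}\le y_j\le\kappa_j,\qquad\|y_j\|\le1.\end{gathered}$$

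**Objective.** With pointwise products, define
$$c_j=\|\omega_jy_j\|^2,\qquad v_{j,0}=\omega_{j-1}y_{j-1},\qquad v_{j,s}=\chi_{j,s}w_{j,s}/g_j ,$$
$$W(q,u)=\sum_{j=1}^N\Big[128h\,c_j+64h\,g_j\Big(c_{j-1}(1-c_j)-\frac18\Big)+\sum_{s=1}^hg_j^2\big\langle v_{j,s-1}\otimes v_{j,s-1}\otimes1,\ v_{j,s}\big\rangle\Big].$$
The first term rewards checkpoints. The second sends budget to rounds whose input is ready and whose output is missing. The remaining terms, which we call *links*, do the squaring. On $\mathcal C$, each $c_j$ lies in $[0,1]$ and each link lies in $[0,g_j^2]$.

### 5.2 Sample Complexity

The first lemma turns $W$ into an unconstrained smooth and Lipschitz function.

**Lemma 5.1.** *There is an absolute constant $C_1\ge20$ such that $W$ is jointly $\ell_1$-smooth on $\mathcal C\times\ell_\infty$, where $\ell_1=C_1h$. Put $Q=400hN$, $\ell_0=24\ell_1$ and*
$$\Psi(x,u)=\min_{q\in\mathcal C}\Big\{\frac Q2-W(q,u)+\ell_1\|q-x\|^2\Big\},\qquad\phi=2\sqrt{Q(Q+\Psi)}.$$
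*Then $\phi$ is $\ell_0$-smooth and $\ell_0\sqrt N$-Lipschitz in the norm $\max\{\|x\|,\|u\|_\infty\}$. Also, $\phi(x,u)-\inf\phi\le\ell_0N$ for $x\in\mathcal C$.*

Next, every approximately stationary point has completed the last round. Let $\gamma=10^{-6}/2$.

**Lemma 5.2.** *Suppose $|\mathcal B|\le M/(2m)$ and $\|\nabla_x\phi(x,\mu)\|\le\gamma$. Let $\hat y_N$ be the last checkpoint of the projection of $x$ onto $\mathcal C$. Then $\|\omega_N\hat y_N\|\ge1/2$, where $\omega_N$ is evaluated at $\mu$.*

Few samples cannot produce such a checkpoint.

**Lemma 5.3.** *Let $N\ge9h$, and let $M$ be sufficiently large in terms of $N$ and $h$. For every randomized algorithm that sees at most $Nm/48$ samples, there is a set $\mathcal B$ for which its output satisfies $\|\nabla_x\phi(\hat x,\mu)\|>\gamma$ with probability at least $2/3$.*

Rescaling the instance and spreading it over $T$ levels gives the result.

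**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Fix $T\ge2$ and $L,\Delta,\sigma_f>0$, and put*
$$\bar\Delta=\min\{\Delta,\ 1/(TL),\ T^3L\sigma_f^2\}.$$
*For all sufficiently small $\epsilon$, there is a family of problems satisfying Assumptions 3.1–3.3 with $\sigma_J=0$, in which every $f_i(\cdot\,;\xi)$ is $1$-Lipschitz and $L$-smooth, such that the following holds. Any randomized algorithm that draws at most*
$$\frac{c\,T^5L^3\bar\Delta\,\sigma_f^2}{\epsilon^4\log^4(T^2L\sigma_f/\epsilon)}$$
*samples returns, on some member of the family, a point with $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $2/3$. This holds even if each draw reveals the entire function $f_i(\cdot\,;\xi)$.*

**Remark:** The exponent $4$ is tight for all fixed positive parameters. When $\Delta=\bar\Delta$ and $\sigma_J\le TL\sigma_f$, the bound matches (2) in every parameter, including the depth, up to the logarithmic factor.

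**Remark:** For $T=2$, the hard objective is a known smooth function of $x$ and of one unknown mean. With a Euclidean intermediate norm, such a problem needs only $\mathcal O(\epsilon^{-2})$ samples. Every average-smooth single-level problem needs only $\mathcal O(\epsilon^{-3})$.

## 6 Conclusion

Smooth multi-level optimization has sample complexity $\mathcal O(\epsilon^{-4})$ in every norm, although its intermediate values may be impossible to estimate. Over arbitrary norms, average smoothness improves this rate by at most logarithmic factors.

Two questions remain. The bounds differ by a factor $\log^4(1/\epsilon)$, and the dependence on $T$ is matched only in the stated parameter range. Also, our hard instance has doubly exponential dimension. Some exponential growth is necessary for instances of this form, since $\mathcal O(\epsilon^{-2}\log D)$ samples estimate a mean in $\ell_\infty^D$. We have not determined the complexity at intermediate widths.

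## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- K. Balasubramanian, S. Ghadimi, A. Nguyen. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- J.-F. Chassagneux, L. Szpruch, A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.*, 2022.
- E. M. Chayti, M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. arXiv:2605.15350, 2026.
- T. Chen, Y. Sun, W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*, 2021.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
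- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- W. Jiang, B. Wang, Y. Wang, L. Zhang, T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.
- W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
- Y. Liu, S. Davanloo Tajbakhsh. Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364, 2022.
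- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- H. Shen, T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.
- S. Yang, M. Wang, E. X. Fang. Multilevel stochastic gradient methods for nested composition optimization. *SIAM J. Optim.*, 2019.
- J. Zhang, L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.

## A Proof of Lemma 3.4

Let $w,w'$ be the minimizers at $\theta,\theta'$. Strong convexity and the two optimality conditions give
$$\lambda\|w-w'\|^2\le\langle\nabla_wH(w',\theta')-\nabla_wH(w',\theta),\,w-w'\rangle .$$
Hence $\|w-w'\|\le(\ell/\lambda)\|\theta-\theta'\|$.

The difference of the minimum values lies between $H(w',\theta')-H(w',\theta)$ and $H(w,\theta')-H(w,\theta)$. Both equal $D_\theta H(w,\theta)[\theta'-\theta]+\mathcal O(\|\theta'-\theta\|^2)$, which identifies the derivative. Finally,
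$$\|D_\theta H(w,\theta)-D_\theta H(w',\theta')\|\le\ell\|w-w'\|+\ell\|\theta-\theta'\|\le(\ell+\ell^2/\lambda)\|\theta-\theta'\|.\qquad\blacksquare$$

## B Proof of Lemma 3.5

Let $G(w;\zeta)=H(w;\zeta)-H(w;0)$, which is $2\ell$-smooth in $w$. Define
$$\Phi(\zeta)=G(0;\zeta)-\min_w\Big\{G(w;\zeta)+\frac{3\ell}2\|w\|^2\Big\}.$$
Then $\Phi(0)=0$. The expression in braces is at most $G(0;\zeta)+\langle\nabla_wG(0;\zeta),w\rangle+\frac{5\ell}2\|w\|^2$. Minimizing this bound gives
$$\|\nabla_wG(0;\zeta)\|^2\le10\,\ell\,\Phi(\zeta).\tag{5}$$

The expression in braces is also $\ell$-strongly convex in $w$. By Lemma 3.4, its minimum is $2\ell$-smooth in each $\zeta_j$. So $\Phi$ is $3\ell$-smooth in each $\zeta_j$. Writing $\zeta^{(j)}=(\zeta_1,\dots,\zeta_j,0,\dots,0)$, we get
$$\Phi(\zeta^{(j)})\le\Phi(\zeta^{(j-1)})+D_j\Phi(\zeta^{(j-1)})[\zeta_j]+\frac{3\ell}2\|\zeta_j\|^2 .$$
The linear term has conditional mean zero. Taking conditional expectations and summing gives $\mathbb E\Phi(\zeta)\le\frac{3\ell}2\sum_j\mathbb E\|\zeta_j\|^2$. Now apply (5). $\blacksquare$

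## C Proof of Lemma 3.6

Condition on $x=x^k$, and let $P=J_T(u_{T-1})\cdots J_1(u_0)$.

**Value noise.** Put $\zeta_{ij}=\big(f_i(u_{i-1};\xi_{ij})-f_i(u_{i-1})\big)/B_f$. In the order in which they are drawn, these are martingale differences, and $\sum_{i,j}\mathbb E\|\zeta_{ij}\|^2\le T\sigma_f^2/B_f$.

Treat the $\zeta_{ij}$ as free arguments. Let $H(w;\zeta)$ be the composition (1) at $x+w$, with $f_i$ replaced by $f_i+\sum_j\zeta_{ij}$ for each $i<T$. Then $\nabla_wH(0;0)=\nabla F(x)$, and $\nabla_wH(0;\zeta)=P$ at the realized noise.

Shifted layers still satisfy Assumption 3.2, so $H$ is $TL$-smooth in $w$. As a function of $(w,\zeta_{ij})$ it has the form $V(Y(w)+\zeta_{ij})$, where $Y$ is $1$-Lipschitz and $V$ is $TL$-smooth. It is therefore jointly $TL$-smooth, and Lemma 3.5 gives
$$\mathbb E\|P-\nabla F(x)\|^2\le15T^3L^2\sigma_f^2/B_f .$$

**Jacobian noise.** Condition also on the $u_i$. Write $\bar J_i=J_i(u_{i-1})+B_J^{-1}\sum_jE_{ij}$, where the $E_{ij}$ are independent and centered. Expand $\bar J_T\cdots\bar J_1$. Each term is a vector in the Euclidean space $X_0$.

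For any two distinct terms, some $E_{ij}$ occurs in exactly one of them, and it occurs linearly. The terms are thus orthogonal in expectation. There are $\binom TrB_J^r$ terms with $r$ noise factors, each with second moment at most $(\sigma_J^2/B_J^2)^r$. Hence $z^k$ has conditional mean $P$, and
$$\mathbb E\|z^k-P\|^2\le(1+\sigma_J^2/B_J)^T-1.\tag{6}$$
Because the conditional mean is $P$, the two squared errors add. $\blacksquare$

## D Proof of Theorem 3.7

Since $F$ is $TL$-smooth,
$$F(x^{k+1})\le F(x^k)-\frac{\|\nabla F(x^k)\|^2}{2TL}+\frac{\|z^k-\nabla F(x^k)\|^2}{2TL}.$$
We have $T\sigma_J^2/B_J\le1$, so $(1+\sigma_J^2/B_J)^T-1\le2T\sigma_J^2/B_J$. Summing over $k$ and using Lemma 3.6,
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|^2\le\frac{2TL\Delta}K+\frac{15T^3L^2\sigma_f^2}{B_f}+\frac{2T\sigma_J^2}{B_J}\le\epsilon^2.\qquad\blacksquare$$

## E Proof of Lemma 4.1

**A crude bound.** Let $F_i=f_i\circ\cdots\circ f_1$ and $e_i^t=\mathbb E\|u_i^t-F_i(x^t)\|$, with $e_0^t=0$. Then $e_i^1\le i\sigma_f$, and for $t\ge2$,
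$$e_i^t\le(1-\alpha)(e_i^{t-1}+\eta)+\alpha(e_{i-1}^t+\sigma_f).$$
Induction gives $e_i^t\le i(\sigma_f+\eta/\alpha)$. Put $k_0=k-m$, $\bar x=x^{k_0}$ and $R=\sum_{1\le i<T}\|u_i^{k_0}-F_i(\bar x)\|$. Then $\mathbb ER\le T^2(\sigma_f+\eta/\alpha)$.

**Freezing the iterate.** Condition on the run through step $k_0$. For $k_0<t\le k$, let
$$\zeta_i^t=\alpha\big(f_i(u_{i-1}^t;\xi_i^t)-f_i(u_{i-1}^t)\big).$$
These are martingale differences whose second moments sum to at most $Tm\alpha^2\sigma_f^2$. Define the following functions of $\zeta$:
$$v_0^t=\bar x,\qquad v_i^{k_0}=F_i(\bar x),\qquad v_i^t=(1-\alpha)v_i^{t-1}+\alpha f_i(v_{i-1}^t)+\zeta_i^t .$$
At $\zeta=0$ we have $v_i^t=F_i(\bar x)$. At the realized noise, $d_i^t=\|u_i^t-v_i^t\|$ satisfies
$$d_0^t\le m\eta,\qquad d_i^{k_0}\le R,\qquad d_i^t\le(1-\alpha)d_i^{t-1}+\alpha d_{i-1}^t.$$
Induction gives $d_i^t\le m\eta+2^iR(1-\alpha/2)^{t-k_0}$. With $\widetilde P=J_T(v_{T-1}^k)\cdots J_1(v_0^k)$, it follows that
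$$\|P^k-\widetilde P\|\le L\sum_{i=0}^{T-1}d_i^k\le TLm\eta+2^TLRe^{-\alpha m/2}.\tag{7}$$

**Applying Lemma 3.5.** As a function of any one noise argument, each $v_i^t$ is $1$-Lipschitz and $iL$-smooth. Indeed, the argument enters once as a translation. Every later update takes a convex combination, and applying $f_i$ adds at most $L$ to the smoothness constant. Thus $s_i=v_i^k-f_i(v_{i-1}^k)$ is $2$-Lipschitz and $2iL$-smooth in that argument.

Set $a_0=\bar x+w$, $a_i=f_i(a_{i-1})+s_i$ for $1\le i<T$, and $H=f_T(a_{T-1})$. At $w=0$ we have $a_i=v_i^k$. Hence $\nabla_wH(0;\zeta)=\widetilde P$ and $\nabla_wH(0;0)=\nabla F(\bar x)$.

In the norm $\|w\|+\|\zeta_j^t\|$, the map $a_i$ is $(2i+1)$-Lipschitz. Level $i$ adds at most $(2i-1)^2L+2iL\le4i^2L$ to the smoothness constant. So $H$ is jointly $4T^3L$-smooth, and Lemma 3.5 gives
$$\mathbb E\|\widetilde P-\nabla F(\bar x)\|\le16T^{7/2}L\sigma_f\,\alpha\sqrt m .$$
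Combine this with (7) and $\|\nabla F(\bar x)-\nabla F(x^k)\|\le TLm\eta$. $\blacksquare$

## F Proof of Theorem 4.2

Let $b_k=\mathbb E\|P^k-\nabla F(x^k)\|$ and $m=\lceil2\alpha^{-1}\log K\rceil$. We always have $b_k\le2$, and Lemma 4.1 gives $b_k=\mathcal O(K^{-1/4}\log K)$ for $k>m$. Hence $\frac1K\sum_kb_k=\mathcal O(K^{-1/4}\log K)$.

Write $z^k=\sum_{t\le k}\beta_{kt}\widehat P^t$, where $\beta_{k1}=(1-\alpha)^{k-1}$ and $\beta_{kt}=\alpha(1-\alpha)^{k-t}$ for $t\ge2$. These weights sum to one, and
$$\sum_t\beta_{kt}^2\le(1-\alpha)^{2(k-1)}+\alpha,\qquad\sum_t\beta_{kt}(k-t)\le\frac1\alpha.$$
By (6) with $B_J=1$, the vectors $\widehat P^t-P^t$ are Euclidean martingale differences with second moments at most $V^2=(1+\sigma_J^2)^T$. Separating noise, bias and drift gives
$$\frac1K\sum_k\mathbb E\|z^k-\nabla F(x^k)\|\le\frac{V+2}{\alpha K}+V\sqrt\alpha+\frac1K\sum_kb_k+\frac{TL\eta}\alpha .$$
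Smoothness of $F$ gives
$$\|\nabla F(x^k)\|\le\frac{F(x^k)-F(x^{k+1})}\eta+2\|z^k-\nabla F(x^k)\|+\frac{TL\eta}2 .$$
Average over $k$ and substitute the values of $\alpha$ and $\eta$. $\blacksquare$

## G Proof of Lemma 5.1

**Smoothness of $W$.** The function $W$ is smooth wherever all $g_j>0$. At a point of $\mathcal C\times\ell_\infty$, differentiate along any line with $\|\dot q\|\le1$ and $\|\dot u\|_\infty\le1$. Below, $C$ denotes absolute constants.

Put $\rho_j=\|\dot y_j\|+N^{-1/2}$, so that $\sum_{j=0}^N\rho_j^2\le6$. Then $|\dot c_j|\le C\rho_j$ and $|\ddot c_j|\le C\rho_j^2$. The first two terms of round $j$ therefore have second derivative at most $Ch(\rho_{j-1}^2+\rho_j^2+\dot g_j^2)$ in absolute value. These bounds sum to at most $Ch$.

For the links, put $t_{j,s}=g_j+|\dot g_j|+\|\dot w_{j,s}\|$ and $t_{j,0}=g_j+|\dot g_j|$. The ratio $\bar w=w_{j,s}/g_j$ satisfies
$$\|\bar w\|\le1,\qquad\dot{\bar w}=(\dot w_{j,s}-\dot g_j\bar w)/g_j,\qquad\ddot{\bar w}=-2\dot g_j\dot{\bar w}/g_j .$$
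The filters and their first two derivatives are bounded pointwise. So for $0\le s\le h$,
$$\|v_{j,s}\|\le1,\qquad\|\dot v_{j,s}\|\le Ct_{j,s}/g_j,\qquad\|\ddot v_{j,s}\|\le Ct_{j,s}^2/g_j^2 .$$
Since $|\langle a\otimes a'\otimes1,a''\rangle|\le\|a\|\|a'\|\|a''\|$, link $(j,s)$ has second derivative at most $C(t_{j,s-1}^2+t_{j,s}^2)$ in absolute value. These bounds sum to at most $Ch$, because $\|g\|\le1$.

By polarization, the second derivative of $W$ has norm at most $Ch$ as a bilinear form. As $\mathcal C\times\ell_\infty$ is convex, joint smoothness follows.

**Properties of $\phi$.** On $\mathcal C$ we have $|W|\le200hN=Q/2$. Thus $\Psi\ge0$ everywhere, and $\Psi\le Q$ for $x\in\mathcal C$. The function minimized in $\Psi$ is $\ell_1$-strongly convex in $q$. Lemma 3.4, with $\theta=(x,u)$ and $\ell=3\ell_1$, shows that $\Psi$ is $12\ell_1$-smooth.

A nonnegative $12\ell_1$-smooth function satisfies $\|D\Psi\|^2\le24\ell_1\Psi$ in any norm. Since $D\phi=\sqrt{Q/(Q+\Psi)}\,D\Psi$ and $Q\le\ell_0N$, we get $\|D\phi\|\le\sqrt{\ell_0Q}\le\ell_0\sqrt N$. Along a unit-speed segment, $D\phi$ changes at rate at most
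$$12\ell_1+\frac{\|D\Psi\|^2}{2(Q+\Psi)}\le\ell_0 .$$
Finally, $\phi(x,u)-\inf\phi\le2(\sqrt2-1)Q\le\ell_0N$ for $x\in\mathcal C$. $\blacksquare$

## H Proof of Lemma 5.2

Let $q=(g,w,y)$ be the minimizer defining $\Psi(x,\mu)$, and put $r=2\ell_1(q-x)=-\nabla_x\Psi(x,\mu)$. Since $\Psi\le Q+\|r\|^2/(4\ell_1)$,
$$\|r\|^2\le\gamma^2\Big(1+\frac\Psi Q\Big)\le\gamma^2\Big(2+\frac{\|r\|^2}{4\ell_1Q}\Big).$$
Hence $\|r\|\le2\gamma=10^{-6}$. Optimality of $q$ gives
$$D_qW(q,\mu)[\dot q]\le\langle r,\dot q\rangle\tag{8}$$
for every feasible direction $\dot q$, and for every limit of such directions. We call the left side the *gain*.

It suffices to prove $c_N\ge1/2$ at $q$. Indeed, the projection of $x$ onto $\mathcal C$ is within $\|x-q\|\le10^{-6}$ of $q$, which then gives $\|\omega_N\hat y_N\|\ge1/2$.

Suppose instead that $c_N<1/2$. By (4) and a union bound, $c_0\ge1-m|\mathcal B|/M\ge1/2$.

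**Step 1: selecting a round.** Put $\pi_j=c_{j-1}(1-c_j)$. The first $j$ with $c_j<1/2$ has $\pi_j\ge1/4$. If $\|g\|<1$, we may increase this $g_j$ alone at unit rate. Each link then loses at rate at most $1$, so the gain is at least $8h-h$. This contradicts (8). Hence $\|g\|=1$.

Next suppose that some round has $g_j>1/(2\sqrt N)$ and $\pi_j<1/16$. The direction $\dot g_j=-1$, $\dot w_{j,s}=-w_{j,s}/g_j$ is feasible and leaves every $v_{j,s}$ fixed. Its norm is at most $\sqrt{h+1}$ and its gain is at least $4h-2h$. This again contradicts (8).

So the rounds with $\pi_j\ge1/16$ satisfy $\sum g_j^2\ge3/4$. Let $r_j$ be the part of $r$ in the blocks $w_{j,1},\dots,w_{j,h},y_j$. By averaging, one of these rounds has $\|r_j\|\le2\cdot10^{-6}g_j$. Fix this $j$. Since $\pi_j\ge1/16$,
$$\|v_{j,0}\|\ge\frac14,\qquad c_j\le\frac{15}{16}.$$
By (8), for limits of feasible directions in these blocks,
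$$\|\dot q\|\le23g_j\quad\Longrightarrow\quad\text{gain}<10^{-4}g_j^2.\tag{9}$$

**Step 2: adding mass to the checkpoint.** Write $\chi=\chi_{j,h}$ and $y=y_j$. Let $\delta\ge0$ have $\|\delta\|\le g_j$ and be supported on $\{\chi=1,\ y<\kappa_j\}$. Consider
$$\dot y=\delta-\tau(1-\chi)y,\qquad\tau=\begin{cases}0,&\|y\|<1,\\ \langle y,\delta\rangle/\|(1-\chi)y\|^2,&\|y\|=1.\end{cases}$$
We claim that $\tau\le16$, that $\|\dot y\|\le5g_j$, and that $\dot y$ contributes at least $\langle y,\delta\rangle$ to the gain.

The block $y$ enters $W$ in two ways. It enters through $c_j$, and the partial derivative of $W$ in $c_j$ is at least $128h-64h\ge64$. It also enters the first link of round $j+1$, if there is one. That link loses at rate at most $2\tau$, because $\dot y\ge-\tau y$ and all its factors are nonnegative.

By (4), $\omega_j=1$ wherever $\chi=1$. If $\|y\|<1$, then $\dot c_j=2\langle y,\delta\rangle$ and the claim follows. If $\|y\|=1$, then $\|(1-\chi)y\|^2\ge1-c_j\ge1/16$, which gives the bounds on $\tau$ and $\|\dot y\|$. Moreover,
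$$\dot c_j=2\tau\big(\|(1-\chi)y\|^2-\|\omega_j(1-\chi)y\|^2\big)=2\tau(1-c_j)\ge\tau/8 .$$
The contribution is thus at least $8\tau-2\tau\ge\langle y,\delta\rangle$, as claimed.

This move respects $y\le\kappa_j$ for small steps. It also respects $\|y\|\le1$, after replacing $\tau$ by any slightly larger number in the case $\|y\|=1$. Limits are allowed in (9), so this suffices. The constraint $w_{j,h}\le y$ is checked below.

**Step 3: every work block satisfies $\|v_{j,s}\|\ge1/4$.** Otherwise, let $s\ge1$ be the first index at which this fails. Put
$$e=\chi_{j,s}\cdot(v_{j,s-1}\otimes v_{j,s-1}\otimes1).$$
By (4), (P1) and (P2),
$$\frac1{512}\le\frac12\|v_{j,s-1}\|^4\le\|e\|^2\le1,\qquad0\le e\le\kappa_{j,s-1}^2 .$$
Let $Z$ be the set where $w_{j,s}=\kappa_{j,s}g_j$. If $s=h$, add to it the set where $y_j=\kappa_j$. By the norm constraints, $Z$ has measure at most $2\kappa_{j,s}^{-2}=2\cdot10^{-4}\kappa_{j,s-1}^{-4}$. Hence $\|e\mathbf 1_{Z^c}\|^2\ge10^{-3}$. Take
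$$\delta=g_j\,e\mathbf 1_{Z^c},\qquad\dot w_{j,s}=\delta-17(1-\chi_{j,s})w_{j,s}.$$

This respects the pointwise bounds $0\le w_{j,s}\le\kappa_{j,s}g_j$. If $\|w_{j,s}\|=g_j$, then $\|v_{j,s}\|<1/4$ gives
$$\langle w_{j,s},\dot w_{j,s}\rangle\le g_j^2\Big(\frac14-17\cdot\frac{15}{16}\Big)<0,$$
so it also respects the norm constraint.

If $s=h$, move $y_j$ at the same time as in Step 2, with the same $\delta$. This preserves $w_{j,h}\le y_j$. Where $\chi=1$, both sides increase by $\delta$. Where $\chi=0$, the left side shrinks at relative rate $17>\tau$.

We have $\dot v_{j,s}=e\mathbf 1_{Z^c}\ge0$. Link $(j,s)$ gains $g_j^2\|e\mathbf 1_{Z^c}\|^2\ge10^{-3}g_j^2$. The following link, or the checkpoint move when $s=h$, contributes a nonnegative amount. The direction has norm at most $18g_j+5g_j$, which contradicts (9).

**Step 4: the final contradiction.** Take $\delta=g_jv_{j,h}\mathbf 1\{y_j<\kappa_j\}$. By Step 3,
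$$\|\delta\|^2\ge g_j^2\Big(\frac1{16}-\frac{\kappa_{j,h}^2}{\kappa_j^2}\Big)\ge\frac{g_j^2}{20}.$$
Move $y_j$ as in Step 2, and set $\dot w_{j,h}=-17(1-\chi)w_{j,h}$. This preserves $w_{j,h}\le y_j$ and leaves $v_{j,h}$ fixed. The direction has norm at most $22g_j$.

Since $y_j\ge w_{j,h}\ge\delta$, the gain is at least $\langle y_j,\delta\rangle\ge g_j^2/20$. This contradicts (9). Hence $c_N\ge1/2$. $\blacksquare$

## I Proof of Lemma 5.3

Put each symbol in $\mathcal B$ independently with probability $\beta=1/(20m)$. Let $n=\lfloor Nm/48\rfloor$, so that $np\le N/24$. By Markov's inequality, each of the events
$$|\mathcal B|\le\frac M{2m},\qquad\sum_{t=1}^n\nu_t\le10np\tag{10}$$
fails with probability at most $0.1$.

Reveal to the algorithm every $\nu_t$, every $S_t$, and each $S'_t$ with $\nu_t=1$. These determine its samples. Condition on this information and on the algorithm's randomness. This fixes its output, and hence $\hat y_N$.

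Every revealed symbol is bad. The other symbols are conditionally independent, and each is bad with probability
$$\frac{\beta\theta}{1-\beta+\beta\theta}\ge\beta\theta,\qquad\text{where }\theta=(1-p)^n2^{-\sum_t\nu_t}.$$
Since $p\le1/2$, we have $1-p\ge4^{-p}$. On the second event in (10), it follows that $\theta\ge2^{-12np}\ge2^{-N/2}$.

A non-degenerate $a\in\mathcal A_N$ lists $m2^N$ distinct symbols. So $b(a)$ stochastically dominates a binomial variable with mean $\lambda=2^{N/2}/20$. As $N\ge9h\ge2h+28$, we have $\lambda\ge\max\{m,400\}$. Chebyshev's inequality gives
$$\Pr\big(b(a)<m/2\big)\le4/\lambda\le0.01 .$$

The length of an address and the cap $\kappa_N$ do not depend on $M$. For large $M$, the degenerate addresses therefore have measure at most $0.01\kappa_N^{-2}$. Using (4), $\|\hat y_N\|\le1$ and $0\le\hat y_N\le\kappa_N$, the conditional mean of $\|\omega_N\hat y_N\|^2$ is at most $0.02$. Thus $\|\omega_N\hat y_N\|\ge1/2$ has conditional probability at most $0.08$.

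By Lemma 5.2, the algorithm succeeds with probability at most $0.1+0.1+0.08<1/3$. The same bound then holds for some fixed $\mathcal B$. $\blacksquare$

## J Proof of Theorem 5.4

**Scaling.** Put $\ell=TL/8$ and $\rho=\epsilon\ell_0/(\gamma\ell)$. Recall that $\ell_0=24C_1h$ and $m=2^{h-2}$. Let $h$ be the largest integer with $72m\rho^2\le T^2\sigma_f^2$. For small $\epsilon$ we have $h\ge4$, and increasing $h$ by one multiplies $m\rho^2$ by less than $4$. Hence
$$m\ge\frac{T^2\sigma_f^2}{288\rho^2},\qquad h=\mathcal O\big(\log(T^2L\sigma_f/\epsilon)\big).$$
Let $N=\lfloor\bar\Delta/(2304\,\ell\rho^2)\rfloor$. The bound $\bar\Delta\le T^3L\sigma_f^2$ gives $N\le m$. Also, $N\ge9h$ for small $\epsilon$. Define
$$\varphi(x,u)=\frac{\ell\rho^2}{\ell_0}\,\phi(x/\rho,\,u/\rho).$$
By Lemma 5.1, $\varphi$ is $\ell$-smooth. Its Lipschitz constant is at most $\ell\rho\sqrt N\le1/2$, because $\bar\Delta\le1/(TL)$. From any fixed $x^1\in\rho\,\mathcal C$, its gap is at most $\ell\rho^2N\le\Delta$.

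**The layers.** Let $T_1=\lfloor T/2\rfloor\ge T/3$ and $T_2=T-T_1\ge T/2$. Each intermediate space consists of triples $(x,u,s)$ with $s\in\mathbb R$. The norm on $X_i$ is
$$\theta_i\max\{\|x\|,\|u\|_\infty\}+|s|,\qquad\theta_i=1-\frac{\max\{i-T_1,0\}}{2T_2}\in[1/2,1].$$
With an independent copy of $U$ for each draw, define
$$\begin{aligned}f_1(x;U)&=(x,\ \rho U/T_1,\ 0),\\ f_i(x,u,s;U)&=(x,\ u+\rho U/T_1,\ s)&&(1<i\le T_1),\\ f_i(x,u,s)&=(x,\ u,\ s+\varphi(x,u)/T_2)&&(T_1<i<T),\\ f_T(x,u,s)&=s+\varphi(x,u)/T_2 .\end{aligned}$$

The first $T_1$ layers are affine isometries with exact Jacobians. By (3) and $N\le m$, their value variance is at most $8m\rho^2/T_1^2\le\sigma_f^2$.

The remaining layers are deterministic and do not depend on $\mathcal B$. They are $1$-Lipschitz, because $\theta_{i-1}-\theta_i=1/(2T_2)$ absorbs the change in $\varphi/T_2$. Their smoothness constant is at most $4\ell/T_2\le L$. All the required properties therefore hold.

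**The sample bound.** The objective is $F(x)=\varphi(x,\rho\mu)$. So $\|\nabla F(x)\|\le\epsilon$ if and only if $\|\nabla_x\phi(x/\rho,\mu)\|\le\gamma$. Revealing a whole stochastic layer reveals at most one sample $U$. By Lemma 5.3, any algorithm that draws at most $Nm/48$ samples fails on some instance with probability at least $2/3$. Finally,
$$\frac{Nm}{48}=\Omega\Big(\frac{\bar\Delta\,T^2\sigma_f^2}{\ell\rho^4}\Big)=\Omega\Big(\frac{T^5L^3\bar\Delta\,\sigma_f^2}{\epsilon^4h^4}\Big),$$
with absolute constants. $\blacksquare$
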